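# Choosing a ruler: many-sorted natural densities and SMT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo and Zohar test theory combination properties through the natural density of the spectrum of a one-sorted theory. For several sorts they propose measuring the spectrum with $\ell_p$ balls, and leave the resulting densities unexplored. We determine when some of these densities fix all the others. With $m\ge2$ sorts, the densities for $p\in P$ determine the existence and value of every $\ell_p$-density if and only if $\sum_{p\in P}p^{-\kappa_m}$ diverges, where $\kappa_m=\pi/\big(2\arg(\ln(m-1)+i\pi)\big)$. We also characterize the sets of exponents at which a theory can have a density. Since $\kappa_m>1$ for $m\ge3$, not even all the integer exponents suffice from three sorts on.

## 1 Introduction

Suppose the theory on your desk has three sorts, say indices, elements and arrays, and you want to learn which combination methods will accept it. With one sort you could use the tests of Toledo and Zohar [12], which look at the natural density of the set of sizes of finite models. A density of $1/2$, for instance, rules out both gentleness and strong politeness.

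Your sizes, however, are triples, so you must first decide which triples count as small. Section 5.2 of [12] lists the candidates: boxes, taxicab balls, and the balls of the other $\ell_p$ distances. You might hope that after checking enough of them, the rest would hold no surprises.

This paper says exactly how many are enough. With $m\ge2$ sorts, a set $P$ of exponents determines all $\ell_p$-densities if and only if

$$\sum_{p\in P,\ p<\infty}p^{-\kappa_m}=\infty,\qquad\text{where}\quad\kappa_m=\frac{\pi}{2\arg\big(\ln(m-1)+i\pi\big)}.$$

For two sorts this is the condition $\sum1/p=\infty$ of Müntz's approximation theorem. Our main contribution is the case $m\ge3$, where that condition is no longer sufficient. For example, there is a stably infinite three-sorted theory with a computable minimal model function whose density is $1/2$ for boxes and for every integer $p\ne2$, and which has no Euclidean density. So the program of [12] cannot be extended to three sorts by treating the integer exponents as representative of all $\ell_p$ distances.

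Section 2 fixes the definitions. Section 3 states the two halves of the characterization, and Section 4 treats non-empty signatures. Section 5 discusses earlier work. Complete proofs are in the appendix.

## 2 Preliminaries

Throughout, $m\ge2$ is fixed, $\mathbb N^*=\{1,2,\dots\}$, and

$$k=m-1,\qquad L=\ln k,\qquad\alpha=\arg(L+i\pi)\in(0,\pi/2],\qquad\kappa=\kappa_m=\pi/(2\alpha).$$

### 2.1 First-order logic

Signatures have sorts $1,\dots,m$, and $\Sigma_m$ is the one whose only symbols are the equalities. The *size* of an interpretation is the tuple of cardinalities of its domains. The sentence $\psi^i_{=n}$ says that sort $i$ has exactly $n$ elements.

The *spectrum* $\mathit{Spec}(\mathcal T)\subseteq(\mathbb N^*)^m$ is the set of sizes of finite models of $\mathcal T$. Likewise, $\mathit{Spec}(\mathcal T,\phi)$ is the set of sizes of finite $\mathcal T$-interpretations that satisfy $\phi$.

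### 2.2 Number theory

For $p\in[1,\infty]$ let $B_p=\{x\in(0,\infty)^m:\|x\|_p\le1\}$, and let $V_p$ be its volume. The set $rB_p$ contains $V_pr^m+O(r^{m-1})$ integer points. The *$\ell_p$-density* of $A\subseteq(\mathbb N^*)^m$ is therefore

$$\mu_p(A)=\lim_{r\to\infty}\frac{|A\cap rB_p|}{V_pr^m},$$

and it is *well-defined* when the limit exists. Upper and lower densities use $\limsup$ and $\liminf$. We write $\mu_p(\mathcal T)$ and $\mu_p(\mathcal T,\phi)$ for the densities of the two kinds of spectra.

**Example 1.** Let $m=2$, and let $\mathcal T$ have spectrum $\{n:n_1\ge2n_2\}$. Then $\mu_1(\mathcal T)=1/3$, $\mu_2(\mathcal T)=\frac2\pi\arctan\frac12$ and $\mu_\infty(\mathcal T)=1/4$.

**Definition 1.** A set $P\subseteq[1,\infty]$ is *thin* if $\sum_{p\in P,\,p<\infty}p^{-\kappa}<\infty$, and *thick* otherwise.

A thin set has finitely many points in each bounded interval. Hence it is closed in $[1,\infty]$ exactly when it is finite or contains $\infty$.

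### 2.3 Theory combination

We follow [11], taking every property with respect to all the sorts. Below, $\phi$ ranges over quantifier-free formulas.

A theory $\mathcal T$ is **stably infinite** if each $\mathcal T$-satisfiable $\phi$ holds in a $\mathcal T$-interpretation with all domains infinite. It has the **finite model property** if the same is true with all domains finite.

It is **finitely witnessable** if there is a computable map $\mathit{wit}$ on quantifier-free formulas with two properties. First, $\phi$ is $\mathcal T$-equivalent to $\mathit{wit}(\phi)$ with its new variables existentially quantified. Second, if $\mathit{wit}(\phi)$ is $\mathcal T$-satisfiable, it holds in a $\mathcal T$-interpretation all of whose elements are values of its variables.

A **minimal model function** sends each $\mathcal T$-satisfiable $\phi$ to the set of coordinatewise minimal sizes of $\mathcal T$-interpretations satisfying $\phi$.

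## 3 Theory combination and many-sorted density

Some information does not depend on the exponent.

**Proposition 1.** *The upper and lower $\ell_p$-densities of a set are continuous in $p\in[1,\infty]$. Having density $0$, having density $1$, and having positive lower density are each independent of $p$.*

*Proof.* For $p\le q$ and $\lambda=m^{1/p-1/q}$ we have $B_p\subseteq B_q\subseteq\lambda B_p$. So the upper densities for $p$ and $q$ are within a factor $\lambda^m$ of each other, as are the lower ones. For density $1$, pass to the complement. ∎

A test asking whether the density is $0$ or $1$, as in [12, Theorems 2–4], thus has the same outcome for all $p$. Two things can depend on $p$: well-definedness, which is a hypothesis of [12, Theorems 1 and 5], and the exact value, which the latter theorem examines.

### 3.1 Sufficient conditions

**Theorem 1.** *Let $P$ be thick, and let $\mathcal T$ and $\mathcal T'$ be $\Sigma_m$-theories.*

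1. *If $\mu_p(\mathcal T)$ is well-defined for all $p\in P$, then it is well-defined for all $p\in[1,\infty]$.*
2. *If also $\mu_p(\mathcal T')=\mu_p(\mathcal T)$ for all $p\in P$, then this equality holds for all $p\in[1,\infty]$.*

*Proof (sketch; see Appendix B).* For positive $x_i$, the sum $x_1^p+\dots+x_m^p$ has no zeros in the sector $|\arg p|<\alpha$. This makes smoothed counts of the spectrum bounded holomorphic functions of $p$ on a translate of the sector. Thick sets are sets of uniqueness for these functions, and a Tauberian theorem removes the smoothing. ∎

The angle $\alpha$ comes from tuples with one large coordinate and $m-1$ equal smaller ones: $1+ke^{-ps}$ vanishes when $ps=L+i\pi$.

**Example 2.** With two sorts, the odd primes form a thick set, because their reciprocals have a divergent sum. If a two-sorted theory has density $1/2$ for every odd prime $p$, then its taxicab, Euclidean and box densities exist and equal $1/2$.

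### 3.2 Necessary conditions

Both parts of Theorem 1 fail for every thin set. Adding $\infty$ to a thin set makes it closed, so it is enough to consider closed ones.

**Theorem 2.** *Let $P\subseteq[1,\infty]$ be thin and closed.*

1. *There is a $\Sigma_m$-theory $\mathcal T$ such that $\mu_p(\mathcal T)=1/2$ for every $p\in P$, and $\mu_p(\mathcal T)$ is well-defined for no other $p$. If $P\setminus\{\infty\}$ is a computably enumerable set of rationals, $\mathcal T$ can be given a computable minimal model function.*
2. *For each $q\in[1,\infty]\setminus P$ there is an $\varepsilon>0$ such that, whenever $|s-1/2|\le\varepsilon$, some $\Sigma_m$-theory $\mathcal T$ has all its densities well-defined, with $\mu_p(\mathcal T)=1/2$ on $P$ and $\mu_q(\mathcal T)=s$.*

*In both parts the theories are stably infinite, are finitely witnessable, and have the finite model property.*

The theorem rests on a statement about functions. Let $\Delta=\{\theta\in(0,\infty)^m:\sum\theta_i=1\}$. We extend a function $f$ on $\Delta$ to be constant along rays from the origin, and write $\langle f\rangle_p$ for its mean over $B_p$.

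**Proposition 2.** *If $P$ is thin and closed and $q\in[1,\infty]\setminus P$, then some measurable $f:\Delta\to[-1,1]$ has $\langle f\rangle_p=0$ for all $p\in P$ and $\langle f\rangle_q\ne0$.*

*Proof of both (sketch; see Appendices C and D).* By duality, we must show that averaging over $B_q$ cannot be approximated by combinations of the averages over $B_p$, $p\in P$. We test such a combination on the functions $\big(x_1^k/(x_2\cdots x_m)\big)^{it}$, whose means are products of Gamma functions. For $m\ge3$, the Mellin transforms of these products decay at the exact exponential rate $\alpha$. This lets us compare the combination with a sum of exponentials $e^{-p^\kappa x}$, for which thinness is Müntz's condition. Theories are then obtained by rounding functions to sets of tuples. ∎

**Example 3.** For $m\ge3$ the set $P=\{1,3,4,5,\dots\}\cup\{\infty\}$ is thin and closed. Part 1 gives the theory promised in the introduction. By Example 2, no two-sorted theory behaves this way.

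**Example 4.** Keep this $P$, and apply part 2 with $q=2$ and an $s$ that is not the limit of a computable sequence of rationals. The resulting theory has no computable minimal model function.

Indeed, a tuple $n$ is in its spectrum exactly when $n$ is a minimal size for the formula asserting $n_i$ distinct elements of each sort $i$. A computable minimal model function would thus decide the spectrum, and $s$ would be such a limit. This is the test of [12, Theorem 5]. It succeeds with Euclidean balls, while boxes and all the other integer exponents return the uninformative value $1/2$.

### 3.3 Summary

**Corollary 1.** *A set $P\subseteq[1,\infty]$ equals $\{p:\mu_p(\mathcal T)\text{ is well-defined}\}$ for some $\Sigma_m$-theory $\mathcal T$ if and only if $P=[1,\infty]$ or $P$ is thin and closed.*

*Proof.* Such a set is closed by Proposition 1, and is thin or equal to $[1,\infty]$ by Theorem 1. For the converse, use Theorem 2 and the theory with no axioms. ∎

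| Sorts | $\kappa_m$ | Squares | Primes | Positive integers | $\{\sqrt n:n\in\mathbb N^*\}$ |
|---|---|---|---|---|---|
| $2$ | $1$ | no | yes | yes | yes |
| $3$ to $24$ | $1.160\ldots$ to $1.997\ldots$ | no | no | no | yes |
| $25$ or more | above $2$ | no | no | no | no |

*Table 1. Does the given set of exponents determine all $\ell_p$-densities? The last change occurs when $m-1$ passes $e^\pi$.*

## 4 Non-empty signatures

Adding symbols does not move the threshold, and it lets us replace infinitely many axioms by one.

**Theorem 3.**

1. *Theorem 1 holds for the densities $\mu_p(\mathcal T,\phi)$ over any $m$-sorted signatures.*
2. *Let $P$ be thin and closed, with $P\setminus\{\infty\}$ a computably enumerable set of rationals. Then a single sentence over a finite $m$-sorted relational signature axiomatizes a theory whose density is $1/2$ on $P$ and is well-defined nowhere else.*

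We do not claim the combination properties of Theorem 2 for the theory in part 2. The proof is in Appendix E.

**Example 5.** Some three-sorted first-order sentence has an $\ell_p$-density, for real $p\ge1$, precisely when $p$ is an integer.

## 5 Related work and conclusion

The convergence of one series decides whether a family of $\ell_p$-densities determines the rest, and the series depends on the number of sorts.

### 5.1 Related work

*Densities of theories.* The closest work is [12], from which we take the tests and the family of distances. Its results are one-sorted, and in that setting all $\ell_p$-densities coincide. The later papers [10, 13] study which sets of theories can be combined. The link between computable sets and limits of computable sequences used in Example 4 also appears in Jockusch and Schupp [8].

*Densities of lattice points.* Inequivalent notions of density in several dimensions have long been known; see Freedman [7], who compares his with those of Buck and Christopher. We know of no earlier criterion for one family of $\ell_p$-densities to determine the others.

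*Müntz theorems.* For the classical theory see [1, 4]. Deriving uniqueness from Blaschke's condition is the standard complex-analytic route to Müntz's theorem [9, Chapter 15]. Lemma 2 below collects estimates of a classical kind on exponential sums, with proofs for completeness. What we add is the sector for $\ell_p$ norms in dimension $m$, and the proof that its angle gives the exact threshold.

### 5.2 Future work: quantitative bounds

The $\varepsilon$ of Theorem 2 comes from a compactness argument, and we have no estimate for it. It would be useful to know how far from $1/2$ the Euclidean density of a three-sorted theory can be when all the other integer exponents give $1/2$.

## A Useful theorems

Besides the theorems of Montel, Hahn–Banach and Plancherel, we use the following facts.

**(F1) Karamata** [3, Theorem 1.7.1]. Let $K$ be nondecreasing, right-continuous and of polynomial growth on $[0,\infty)$, with $K(0)=0$, and let $a\ge0$. As $r\to\infty$, we have $K(r)/r^m\to a$ if and only if $r^{-m}\int e^{-s/r}\,dK(s)\to m!\,a$.

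**(F2) Blaschke** [5, Chapter 11]. The real zeros $w\ge1$ of a nonzero bounded holomorphic function on $\operatorname{Re}w>0$ satisfy $\sum1/w<\infty$.

**(F3)** [5, Chapter 11]. Let $F$ be rational, zero at infinity, and without poles in $\operatorname{Re}\xi\le0$. For $h>0$, its $L^2$ norm on $\operatorname{Re}\xi=-h$ is at most $\|F\|_{L^2(i\mathbb R)}$, and $|F(-h)|\le(4\pi h)^{-1/2}\|F\|_{L^2(i\mathbb R)}$.

**(F4) Three lines in $L^2$.** If $H\not\equiv0$ is holomorphic near a closed vertical strip and decays exponentially in it, then $\log\|H(v+i\,\cdot)\|_2$ is convex in $v$. This follows from Plancherel's theorem and Hölder's inequality.

**(F5) Stirling** [2, Chapter 1]. For bounded $y$, as $w\to\infty$ with $|\arg w|\le\pi-\varepsilon$,
$$\Gamma(1+y+w)=\sqrt{2\pi}\,w^{w+y+1/2}e^{-w}\big(1+O(1/|w|)\big).$$
Also $|\Gamma(v+iu)|\asymp(1+|u|)^{v-1/2}e^{-\pi|u|/2}$ for real $u$ and for $v$ in a compact subset of $(0,\infty)$.

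**(F6) Dirichlet** [2, Chapter 1]. If $\operatorname{Re}a_i>0$ and $z=1/p\in[0,1]$, then
$$\int_{B_p}\prod_ix_i^{a_i-1}\,dx=\frac1{\Gamma(1+z\sum_ia_i)}\prod_i\frac{\Gamma(1+a_iz)}{a_i}.$$

Unless stated otherwise, $C$ and implied constants depend only on $m$.

## B Proof of Theorem 1

Let $S=\{p\in\mathbb C:|\arg p|<\alpha\}=\{p:\pi\operatorname{Re}p>L|\operatorname{Im}p|\}$.

**Lemma 1.** *Let $s_1,\dots,s_k\ge0$ and $X(p)=1+\sum_je^{-ps_j}$. Then $X(p)\notin(-\infty,0]$ on $S$, and $|X(p)|\ge1/(C|p|)$ on $1+S$.*

*Proof.* The claims are clear for real $p$. By conjugation, assume $\gamma=\operatorname{Im}p/\operatorname{Re}p>0$. Consider the real-linear functional $\ell(w)=\operatorname{Re}w-\gamma^{-1}\operatorname{Im}w$. With $u=s\operatorname{Re}p$,
$$\ell(e^{-ps})=e^{-u}(\cos\gamma u+\gamma^{-1}\sin\gamma u).$$
The derivative in $u$ is $-(\gamma+\gamma^{-1})e^{-u}\sin\gamma u$, so the minimum over $u\ge0$ is $-e^{-\pi/\gamma}$. Thus $\ell(X)\ge1-e^{L-\pi/\gamma}>0$ on $S$, which proves the first claim.

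On $1+S$ we have $\pi/\gamma-L>\pi/|p|$, so $\ell(X)\ge1/(2|p|)$. Define $\gamma_0$ by $ke^{-\pi/(2\gamma_0)}=1/2$. If $\gamma\ge\gamma_0$, then $|X|\ge\ell(X)/(1+\gamma_0^{-1})$. If $\gamma<\gamma_0$, the bound $\operatorname{Re}e^{-ps}\ge-e^{-\pi/(2\gamma)}$ gives $\operatorname{Re}X\ge1/2$. ∎

For $x\in(0,\infty)^m$, the sum $X(p)=\sum_i(x_i/\|x\|_\infty)^p$ has the form in Lemma 1. So
$$\|x\|_p=\|x\|_\infty\exp\big(p^{-1}\operatorname{Log}X(p)\big)$$
extends holomorphically to $S$. On $1+S$ we have $|\operatorname{Log}X|\le C+\ln|p|$. Hence there is a $p_0\ge1$, independent of $x$, with $|p^{-1}\operatorname{Log}X|\le1$ on $p_0+S$.

Now consider the rectangle $\frac12<\operatorname{Re}p<p_0+1$, $|\operatorname{Im}p|<\varepsilon$. There $|X(p)-X(\operatorname{Re}p)|\le k\varepsilon$, because $se^{-s/2}<1$. Also $X(\operatorname{Re}p)\in[1,m]$. For a small $\varepsilon$ independent of $x$, the rectangle lies in $S$, and on it $p^{-1}\operatorname{Log}X$ is within distance $1$ of a nonnegative real.

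Let $\Omega$ be the union of the rectangle and $p_0+S$. It is a connected open set containing $[1,\infty)$, on which $\operatorname{Re}\|x\|_p\ge e^{-1}\cos(1)\|x\|_\infty$. For any $A\subseteq(\mathbb N^*)^m$, the functions
$$F_r(p)=r^{-m}\sum_{n\in A}e^{-\|n\|_p/r}\qquad(r\ge1)$$
are therefore holomorphic and uniformly bounded on $\Omega$. For real $p\ge1$, (F1) says that $F_r(p)$ converges if and only if $\mu_p(A)$ is well-defined. The limit is then $m!\,V_p\,\mu_p(A)$.

A bounded holomorphic function on $\Omega$ that vanishes on the thick set $P\setminus\{\infty\}$ is zero. If $P$ has a finite accumulation point, this is the identity theorem. Otherwise, map $p_0+S$ onto the right half-plane by $w=(p-p_0)^\kappa$ and apply (F2).

For part 1, take $A=\mathit{Spec}(\mathcal T)$. Any two locally uniform subsequential limits of $F_r$ agree on $P\setminus\{\infty\}$, and hence on $\Omega$. By Montel's theorem $F_r$ converges, so $\mu_p(A)$ is well-defined for all finite $p$. For part 2, apply the same uniqueness to the difference of the limits for $\mathcal T$ and $\mathcal T'$. Proposition 1 extends both conclusions to $p=\infty$. ∎

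## C Proof of Proposition 2

Normalize surface measure on $\Delta$ so that $\int_{B_p}f=\int_\Delta f(\theta)\|\theta\|_p^{-m}d\theta$. For $z\in[0,1]$ put $w_z(\theta)=\Gamma(1+mz)\|\theta\|_{1/z}^{-m}$. Then $\int_\Delta fw_z$ is a positive multiple of $\langle f\rangle_{1/z}$.

For a finitely supported family $c=(c_z)$ of complex numbers, define
$$\|c\|=\Big\|\sum_zc_zw_z\Big\|_{L^1(\Delta)},\qquad U_c(t)=\sum_zc_zG_z(zt),$$
where
$$G_y(u)=\Gamma(1+y+iku)\,\Gamma(1+y-iu)^k.$$
Apply (F6) with $a_1=1+ikt$ and $a_2=\dots=a_m=1-it$. For real $t$ the integrand has modulus one and is constant on rays. This gives
$$|U_c(t)|\le C(1+|t|)^m\|c\|\qquad(t\in\mathbb R).\tag{1}$$

We first bound the coefficients $c_z$ by $\|c\|$ when $c$ is supported near $z=0$, and then remove that restriction.

### C.1 Exponential sums

In C.1 and C.3, $c$ is supported on a set $Z\subseteq(0,1]$ with $\sum_{z\in Z}z^\kappa\le\eta\le1/2$. We put $h=1/(2\eta)$ and
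$$D(s)=\sum_zc_zz^s,\qquad E_b(x)=\sum_zc_zz^be^{-x/z^\kappa}.$$
Norms $\|\cdot\|_2$ of functions of $x$ are taken on $(0,\infty)$.

**Lemma 2.** *For real $b$ and $v\ge0$:*

- *(a) $\|e^{hx}E_{b+v}\|_2\le e^2(2\eta)^{v/\kappa}\|E_b\|_2$;*
- *(b) $|D(b+\kappa+v)|\le e^2(2\eta)^{v/\kappa}\|E_b\|_2$;*
- *(c) $|c_z|\le C_{Z,z,b}\|E_b\|_2$ for each $z\in Z$.*

*Proof.* Write $\Lambda_z=z^{-\kappa}\ge2h$. The Laplace transform of $E_b$ is $\hat E(\xi)=\sum c_zz^b/(\xi+\Lambda_z)$. Let $\Theta(\xi)=\prod(\Lambda_z-\xi)/(\Lambda_z+\xi)$, the product being over the support of $c$. Then $F=\hat E/\Theta$ satisfies the hypotheses of (F3), and $|F|=|\hat E|$ on $i\mathbb R$. On $\operatorname{Re}\xi=-h$,
$$|\Theta|\le\prod\frac{\Lambda_z+h}{\Lambda_z-h}\le\prod\Big(1+\frac{4h}{\Lambda_z}\Big)\le e^2.$$
Plancherel's theorem now gives (a) for $v=0$. For $v>0$, apply Minkowski's inequality to
$$E_{b+v}(x)=\frac1{\Gamma(v/\kappa)}\int_0^\infty y^{v/\kappa-1}E_b(x+y)\,dy.$$

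Since $D(b+\kappa+v)=\int_0^\infty E_{b+v}$, part (b) follows from (a) by Cauchy–Schwarz.

For (c), apply (F3) to
$$F(-\Lambda_z)=\frac{c_zz^b}{2\Lambda_z}\prod_{z'\ne z}\frac{\Lambda_{z'}-\Lambda_z}{\Lambda_{z'}+\Lambda_z}.$$
In modulus, this product is at least the product over all of $Z\setminus\{z\}$, which is positive because $\sum1/\Lambda_{z'}<\infty$. ∎

Next define
$$N(a,\rho)=\Big(\int_{\mathbb R}|D(a+i\tau)|^2(1+|\tau|)^{2\rho}e^{-2\alpha|\tau|}\,d\tau\Big)^{1/2}.$$

**Lemma 3.** *Let $\sigma\in\mathbb R$, $\rho\le-1$ and $b=\sigma-\kappa\rho-\kappa/2$. With constants depending on $m$ and $\rho$, we have $\|E_b\|_2\le CN(\sigma,\rho)$ and*
$$N\big(\sigma+\kappa v,\ \min(\rho+v,0)\big)\le C(2\eta)^vN(\sigma,\rho)\qquad(v\ge0).\tag{2}$$

*Proof.* Assume $c\ne0$. The Mellin transform of $E_a$ is $\Gamma(w)D(a+\kappa w)$. Since $\alpha=\pi/(2\kappa)$, Plancherel's theorem and (F5) give, uniformly in $a$,
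$$\|x^jE_a\|_2\asymp N(a+\kappa/2+\kappa j,\ j)\qquad(j=0,1).\tag{3}$$

Put $v_1=-\rho$. Let $J(v)$ be the $L^2$ norm on $\operatorname{Re}w=v$ of
$$\Gamma(w+2)\,(w+2)^{\rho-3/2}\,D(\sigma+\kappa w).$$
By (F5), $J(v)\asymp N(\sigma+\kappa v,\rho+v)$ for $0\le v\le v_1+1$. By (3) and Lemma 2(a),
$$J(v_1+1)\asymp\|xE_b\|_2\le h^{-1}\|e^{hx}E_b\|_2\le C\eta\|E_b\|_2\asymp\eta J(v_1).$$
By (F4), $\log J$ is convex. For $0<v\le v_1$, its slope over $[0,v]$ is thus at most its slope over $[v_1,v_1+1]$. So $J(v)\le(C\eta)^vJ(0)$.

This proves (2) for $v\le v_1$. It also gives $\|E_b\|_2\le C(2\eta)^{v_1}N(\sigma,\rho)$, and hence the first claim. For $v\ge v_1$, combine this bound with
$$N(\sigma+\kappa v,0)\asymp\|E_{b+\kappa(v-v_1)}\|_2\le e^2(2\eta)^{v-v_1}\|E_b\|_2.\qquad∎$$

### C.2 The Gamma kernel

Let $\widetilde G_y$ be $G_y$ minus its Taylor polynomial of degree $m$ at $u=0$. For $m<\sigma<m+1$ and small complex $y$, put
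$$M_y^\pm(\tau)=\int_0^\infty\widetilde G_y(\pm u)\,u^{-\sigma+i\tau}\,\frac{du}u.$$

**Lemma 4.** *Let $m\ge3$. There are $\sigma\in(m,m+1)$ and $r_0>0$ such that, with $\rho=(m-1)/2-\sigma$, the functions $M_y^\pm(\tau)$ are holomorphic in $y$ near $|y|\le r_0$ and satisfy, for all real $\tau$,*
$$|M_y^\pm(\tau)|\le C(1+|\tau|)^{\rho+1/\kappa}e^{-\alpha|\tau|}\qquad(|y|\le r_0),\tag{4}$$
$$|M_0^+(\tau)|+|M_0^-(\tau)|\ge C^{-1}(1+|\tau|)^\rho e^{-\alpha|\tau|}.\tag{5}$$

*Proof.* As $m\ge3$, we can fix angles $\alpha<\beta<\beta'<\pi/2$. The poles of $G_y$ are $i(1+y+j)/k$ and $-i(1+y+j)$, for integers $j\ge0$. Choose $r_0$ with $mr_0<\min(1/2,1/\kappa)$, so small that these poles avoid the sector $|\arg u|\le\beta'$ whenever $|y|\le2r_0$.

Put $\nu=m(y+1/2)$ and $\omega=k(\pi-iL)$. Then $\arg\omega=\alpha-\pi/2$, and $\operatorname{Re}\nu>1$ for $|y|\le r_0$. Apply (F5) with
$$\operatorname{Log}(iku)=L+\operatorname{Log}u+i\pi/2,\qquad\operatorname{Log}(-iu)=\operatorname{Log}u-i\pi/2.$$
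The terms $u\operatorname{Log}u$ cancel, leaving
$$G_y(u)=K(y)\,u^\nu e^{-\omega u}\big(1+O(1/|u|)\big)\qquad(|\arg u|\le\beta',\ u\to\infty),$$
with $|K(y)|\asymp1$. In particular the integrals $M_y^\pm$ converge and are holomorphic in $y$.

Let $n=m+1$. By Cauchy's estimates, throughout $|\arg u|\le\beta$ we have
$$G_y^{(n)}(u)=(-\omega)^nK(y)u^\nu e^{-\omega u}+R_y(u),\qquad|R_y(u)|\le C(1+|u|)^{\operatorname{Re}\nu-1}|e^{-\omega u}|.$$

For now take any $\sigma\in(m,m+1)$, let constants depend on it, and put $s=-\sigma+i\tau$. Integrate by parts $n$ times. The boundary terms vanish, since for $j\le m$ the derivative $\widetilde G_y^{(j)}$ is $O(u^{m+1-j})$ at $0$ and $O(u^{m-j})$ at infinity. We obtain
$$M_y^+(\tau)=\frac{K(y)\,\omega^{-s-\nu}\,\Gamma(s+n+\nu)+(-1)^n\int_0^\infty R_y(u)u^{s+n-1}du}{s(s+1)\cdots(s+n-1)}.$$
Write $\lambda=n-\sigma+\operatorname{Re}\nu>1$.

*As $\tau\to-\infty$.* By (F5), the first term of the numerator has modulus $\asymp|\tau|^{\lambda-1/2}e^{-\alpha|\tau|}$. In the integral, rotate the ray to $\arg u=-\alpha+1/|\tau|$. There $|u^{i\tau}|=e^{1-\alpha|\tau|}$ and $\operatorname{Re}(\omega u)\ge|u|/(C|\tau|)$. So the integral is $O(|\tau|^{\lambda-1}e^{-\alpha|\tau|})$, and the first term dominates. Uniformly in $y$,
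$$|M_y^+(\tau)|\asymp|\tau|^{\rho+m\operatorname{Re}y}e^{-\alpha|\tau|}.$$

*As $\tau\to+\infty$.* The first term is $O(\tau^{\lambda-1/2}e^{-(\pi-\alpha)\tau})$. Rotating to $\arg u=\beta$ shows that the integral is $O(e^{-\beta\tau})$. Both exponential rates exceed $\alpha$.

We also have $M_y^-(\tau)=\overline{M_{\bar y}^+(-\tau)}$. This proves (4), and proves (5) for large $|\tau|$.

Finally, as a function of $s$, $M_0^+$ is holomorphic and not identically zero in $-m-1<\operatorname{Re}s<-m$. It has countably many zeros, so we can choose $\sigma$ with none on the line $\operatorname{Re}s=-\sigma$. Then (5) holds for all $\tau$. ∎

### C.3 Large exponents

**Lemma 5.** *There are $b>0$ and $\eta_0\in(0,1/2]$, depending only on $m$, such that $\|E_b\|_2\le C\|c\|$ whenever $\eta\le\eta_0$.*

*Proof for $m\ge3$.* Take $\sigma,\rho,r_0$ from Lemma 4, and note that $\rho<-1$. Let $\eta$ be small, and write $\mathcal N=N(\sigma,\rho)$. Let $\Pi$ be the Taylor polynomial of $U_c$ of degree $m$ at $0$. We estimate
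$$I=\big\|(U_c-\Pi)\,|t|^{-\sigma-1/2}\big\|_{L^2(\mathbb R)}$$
from both sides.

*Lower bound.* Expand $M_y^\pm(\tau)=\sum_jM^{\pm,j}(\tau)y^j$. Since $Z\subseteq(0,r_0)$ for small $\eta$,
$$\int_0^\infty(U_c-\Pi)(\pm t)\,t^{-\sigma+i\tau}\frac{dt}t=\sum_zc_zz^{\sigma-i\tau}M_z^\pm(\tau)=\sum_{j\ge0}M^{\pm,j}(\tau)\,D(\sigma+j-i\tau).$$
Apply Plancherel's theorem to both signs together. Bound the term $j=0$ from below by (5), and the others from above by (4) and Cauchy's estimates. This gives
$$I\ge C^{-1}\mathcal N-C\sum_{j\ge1}r_0^{-j}N(\sigma+j,\rho+1/\kappa).$$
For $j\ge1$ we have $\rho+1/\kappa\le\min(\rho+j/\kappa,0)$. So (2) bounds the $j$th norm by $C(2\eta)^{j/\kappa}\mathcal N$. For small $\eta$ it follows that $\mathcal N\le CI$.

*Upper bound.* Let $d=(m+1-\sigma)/2$. For an integer $j\ge m+1$, the mean value property on the disc $|s-j|\le d$ and (2) give
$$|D(j)|\le C\sup_{|a-j|\le d}N(a,\rho)\le C(2\eta)^{(d+j-m-1)/\kappa}\mathcal N.$$
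Near the origin, $G_y(u)=\sum g_{jl}y^ju^l$ with $|g_{jl}|\le C^{1+j+l}$. For small $\eta$ and $|t|\le1$, therefore,
$$|U_c(t)-\Pi(t)|=\Big|\sum_{l\ge m+1}\sum_{j\ge0}g_{jl}D(j+l)t^l\Big|\le C\eta^{d/\kappa}\mathcal N\,|t|^{m+1}.$$
Together with (1), this bounds $\Pi$ on $[-1,1]$, and hence its coefficients, by $C(\|c\|+\eta^{d/\kappa}\mathcal N)$. Using (1) again,
$$|U_c(t)-\Pi(t)|\le C(\|c\|+\eta^{d/\kappa}\mathcal N)\,|t|^m\qquad(|t|\ge1).$$
As $m<\sigma<m+1$, integration gives $I\le C(\|c\|+\eta^{d/\kappa}\mathcal N)$.

For small $\eta$, the two bounds imply $\mathcal N\le C\|c\|$. Lemma 3 finishes this case.

*Proof for $m=2$.* Here $\kappa=1$, and we take $b=2$. Put
$$Y(x)=\sum_zc_z\Gamma(1+2z)(1+e^{-x/z})^{-2z}.$$
At $\theta=(1,e^{-x})/(1+e^{-x})$ we have $\sum c_zw_z(\theta)=(1+e^{-x})^2Y(x)$. Hence $\int_0^2|Y|\le C\|c\|$. By the binomial series, $Y-Y(\infty)=2W'$, where
$$W(x)=\sum_zc_zz^2\sum_{n\ge1}\gamma_n(z)e^{-nx/z},\qquad\gamma_n(z)=\frac{(-1)^{n-1}}{n^2}\,\Gamma(1+2z)\prod_{l=1}^{n-1}\Big(1+\frac{2z}l\Big).$$

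On $|z|\le1/4$ we have $|\gamma_n(z)|\le Cn^{-3/2}$. So the Taylor coefficients of $\gamma_n$ satisfy $|\gamma_{nj}|\le Cn^{-3/2}4^j$, and for small $\eta$,
$$W(x)=\sum_{n\ge1,\,j\ge0}\gamma_{nj}E_{2+j}(nx).$$
By Lemma 2(a), $\|e^{hx}E_{2+j}(nx)\|_2\le e^2n^{-1/2}(2\eta)^j\|E_2\|_2$. Since $\gamma_{n0}=(-1)^{n-1}n^{-2}$ and $\sum_{n\ge2}n^{-5/2}<0.35$, we get for small $\eta$
$$\|W\|_2\ge(0.65-C\eta)\|E_2\|_2,\qquad\|W\|_{L^2(1,\infty)}\le Ce^{-h}\|E_2\|_2.$$

On $[0,2]$, $W$ differs from an affine function by at most $\frac12\int_0^2|Y|\le C\|c\|$. Looking at $[1,2]$, we see that the coefficients of this affine function are $O(\|c\|+e^{-h}\|E_2\|_2)$. Consequently $\|W\|_2\le C(\|c\|+e^{-h}\|E_2\|_2)$. For small $\eta$, comparison with the lower bound gives the claim. ∎

### C.4 All exponents

For $z>0$, the lowest pole of $G_z(zt)$ in the upper half-plane is $t_z=i(1+1/z)/k$. It moves up as $z$ decreases. Hence:

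$(*)$ If the largest point $z$ in the support of $c$ is positive, then $U_c$ has a pole at $t_z$.

**Lemma 6.** *Let $Z\subseteq(0,1]$ satisfy $\sum_{z\in Z}z^\kappa<\infty$, and let $z_0\in Z$. Then $|c_{z_0}|\le C_{Z,z_0}\|c\|$ for every finitely supported $c$ on $Z$.*

*Proof.* Choose $\delta\in(0,z_0]$ so that $Z_2=Z\cap(0,\delta)$ has $\sum_{Z_2}z^\kappa\le\eta_0$. The set $Z_1=Z\setminus Z_2$ is finite. If the lemma fails, there are families $c^{(n)}$ with
$$\|c^{(n)}\|\to0,\qquad\max_{z\in Z_1}|c_z^{(n)}|=1.$$
Their restrictions to $Z_2$ have bounded norms. By Lemmas 5 and 2(c), the sequence $(c_z^{(n)})_n$ is bounded for each fixed $z\in Z$.

Let $\mathcal O$ be the disc $|t|<2+1/\delta$, which contains $t_z$ for all $z\in Z_1$. Expand $G_z(zt)=\sum_j\chi_j(t)z^j$. Each $\chi_j$ is a polynomial of degree at most $j$. By Cauchy's estimates, $|\chi_j|\le CR^j$ on $\mathcal O$, for some $R$ depending only on $m$ and $\delta$.

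Choose $\eta\le\eta_0$ with $(2\eta)^{1/\kappa}\le1/(2R)$, and a cofinite $Z_3\subseteq Z_2$ with $\sum_{Z_3}z^\kappa\le\eta$. The restrictions $d^{(n)}$ of $c^{(n)}$ to $Z_3$ still have bounded norms. By Lemmas 5 and 2(b),
$$\sum_zd_z^{(n)}z^j=O\big((2R)^{-j}\big)\qquad(j\ge b+\kappa),$$
with a constant independent of $n$ and $j$. So $U_{d^{(n)}}$ is a polynomial of degree less than $b+\kappa$, plus a holomorphic function on $\mathcal O$ that is bounded uniformly in $n$.

Pass to a subsequence along which the restrictions of $c^{(n)}$ to the finite set $Z\setminus Z_3$ converge to some $c$. By (1), $U_{d^{(n)}}\to-U_c$ uniformly on $[-1,1]$. The polynomial parts are then bounded as well. By Montel's theorem and the identity theorem, $U_c$ has no pole in $\mathcal O$. But the largest point in the support of $c$ lies in $Z_1$, contradicting $(*)$. ∎

*Proof of Proposition 2.* Suppose first that $q<\infty$. Apply Lemma 6 with $z_0=1/q$ and
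$$Z=\{1/p:p\in P,\ p<\infty\}\cup\{z_0\}\cup\{2^{-j}:j\ge1\}.$$
By Hahn–Banach, some $f\in L^\infty(\Delta)$ has $\int fw_{z_0}=1$ and $\int fw_z=0$ for all other $z\in Z$. Take its real part and rescale it into $[-1,1]$. Since $\langle f\rangle_p$ is continuous on $[1,\infty]$ and vanishes at all large powers of two, $\langle f\rangle_\infty=0$ too.

If $q=\infty$, then $P$ is finite. By (1) and $(*)$, the functions $w_0$ and $w_{1/p}$, $p\in P$, are linearly independent. Hahn–Banach again supplies $f$. ∎

## D Proof of Theorem 2

Let $Q\subseteq(\mathbb N^*)^m$ be the set of tuples with at least one coordinate a perfect square. For $A\supseteq Q$, let $\mathcal T_A$ be the $\Sigma_m$-theory with axioms
$$\neg(\psi^1_{=n_1}\wedge\dots\wedge\psi^m_{=n_m})\qquad(n\in(\mathbb N^*)^m\setminus A).$$
Its spectrum is $A$.

**Lemma 7.** *$\mathcal T_A$ is stably infinite, is finitely witnessable, and has the finite model property. If $A$ is computable, $\mathcal T_A$ has a computable minimal model function.*

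*Proof.* From the equality patterns that satisfy a quantifier-free $\phi$, we can compute finitely many tuples $v\in(\mathbb N^*)^m$ such that $\phi$ is satisfiable in size $n$ exactly when $n\ge v$ for one of them. Interpretations with infinite domains are models of $\mathcal T_A$, which gives stable infiniteness.

Let $s$ be a positive square at least as large as the number of variables of $\phi$. Then $(s,\dots,s)$ lies in $A$ and dominates every $v$. This gives the finite model property. It also gives a witness: conjoin to $\phi$ the equations $x=x$ for $s$ fresh variables of each sort.

If $n\ge v$ and $n_i>v_i^2$, then $n$ strictly dominates $(v_1,\dots,v_i^2,\dots,v_m)\in Q$. So the minimal sizes for $\phi$ are the minimal elements of the finite set $A\cap\bigcup_v\prod_i[v_i,v_i^2]$. ∎

**Lemma 8.** *For every measurable $g:(0,\infty)^m\to[0,1]$ there is an $A\supseteq Q$ such that, for all $p$,*
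$$|A\cap rB_p|=\int_{rB_p}g+O(r^{m-1/2}).$$
*If the integrals of $g$ over the unit lattice cubes are rationals that can be computed from the cube, then $A$ is computable.*

*Proof.* For $n'=(n_2,\dots,n_m)$, let $\Phi(j,n')$ be the integral of $g$ over $(0,j]\times\prod_{i\ge2}(n_i-1,n_i]$. Select $(j,n')$ when $\lfloor\Phi(j,n')\rfloor>\lfloor\Phi(j-1,n')\rfloor$. Exactly $\lfloor\Phi(j,n')\rfloor$ of the first $j$ points on the line indexed by $n'$ are selected.

The set $rB_p$ meets $O(r^{m-1})$ of these lines, each in an initial segment. The cubes $\prod_i(n_i-1,n_i]$ with $n\in rB_p$ cover $(r-m)B_p$ and lie in $rB_p$. So the number of selected points in $rB_p$ is $\int_{rB_p}g+O(r^{m-1})$. Adding $Q$ contributes $O(r^{m-1/2})$ more. ∎

*Proof of part 2.* Take $f$ from Proposition 2 and $t\in[-1,1]$. Apply Lemmas 8 and 7 to $g=(1+tf)/2$. Then $\mu_p(\mathcal T_A)=(1+t\langle f\rangle_p)/2$ for every $p$. So $\varepsilon=|\langle f\rangle_q|/2$ works. ∎

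*Proof of part 1.* Partition $\Delta$ into cells according to the values $\lfloor n\theta_i\rfloor$. Let $\mathcal G_n$ be the finite set of functions that are constant on cells and take values in $\frac1n\mathbb Z\cap[-1,1]$.

The kernels $\|\theta\|_p^{-m}/V_p$ are Lipschitz on $\Delta$, uniformly in $p$. Given a measurable $f:\Delta\to[-1,1]$, average it over each cell and round. The result is a $g\in\mathcal G_n$ with
$$|\langle f\rangle_p-\langle g\rangle_p|\le C_0/n\quad\text{for all }p,\tag{6}$$
where $C_0$ is an integer depending only on $m$.

Write $P$ as an increasing union of finite sets $P_n$. Choose $\mathcal H_n\subseteq\mathcal G_n$ so that:

- it contains every $g\in\mathcal G_n$ with $|\langle g\rangle_p|\le C_0/n$ for all $p\in P_n$;
- each of its members has $|\langle g\rangle_p|\le2C_0/n$ for all $p\in P_n$.

List the members of $\mathcal H_1,\mathcal H_2,\dots$ in turn as $g_1,g_2,\dots$. Between $g_j$ and $g_{j+1}$, insert their convex combinations in steps of $1/j$. Call the resulting sequence $f_1,f_2,\dots$. Then $\|f_{i+1}-f_i\|_\infty\to0$, and $\langle f_i\rangle_p\to0$ for each $p\in P$.

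For $q\notin P$, the sequence $\langle f_i\rangle_q$ has two different limit points. One is $0$, since each $\mathcal H_n$ contains the zero function. The other is $\langle f\rangle_q$, for the function $f$ of Proposition 2, since by (6) its approximation lies in $\mathcal H_n$.

Define $g=(1+f_i)/2$ on the shell $2^{i-1}<\|x\|_\infty\le2^i$, and $g=1/2$ on the unit cube. Let $2^{i-1}<r\le2^i$, and fix $l$. As $i\to\infty$, the difference $g-(1+f_i)/2$ tends to zero uniformly on $rB_p\setminus2^{i-l}B_\infty$. The omitted part is a fraction $O(2^{-lm})$ of $rB_p$. Since $l$ is arbitrary,
$$\frac1{V_pr^m}\int_{rB_p}g=\frac{1+\langle f_i\rangle_p}2+o(1).$$
Lemmas 8 and 7 now give a theory with density $1/2$ on $P$ and no density elsewhere.

Suppose finally that $P\setminus\{\infty\}$ is a computably enumerable set of rationals. For $p\in P$, the means of members of $\mathcal G_n$ can be computed to any precision. The gap between $C_0/n$ and $2C_0/n$ thus lets us choose $\mathcal H_n$ effectively. The cube integrals of $g$ are rational combinations of volumes of rational polytopes. Hence $A$ is computable, and Lemma 7 applies. ∎

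## E Proof of Theorem 3

Part 1 holds because Appendix B applies to arbitrary subsets of $(\mathbb N^*)^m$.

For part 2, slow down the effective construction of Appendix D. Replace $f_i$ by the last function whose table is completely output within $i$ steps of the enumeration, or by zero if there is none. Apart from an initial segment, this only repeats terms, so the conclusions about densities are unchanged.

The table of $f_i$ is now computable in time polynomial in $i$. Volumes of rational polytopes in the fixed dimension $m$ are computable in polynomial time. So membership of $n$ in $A$ is decidable in time polynomial in $n_1+\dots+n_m$.

Fagin's theorem [6] says that every isomorphism-closed NP class of finite structures is definable in existential second-order logic. Apply it to the sets partitioned by $m$ unary predicates whose tuple of sizes lies in $A$. Drop the second-order quantifiers and turn the $m$ predicates into sorts, splitting each relation and each quantifier according to sorts. The result is a single $m$-sorted sentence with spectrum $A$. ∎
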